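# Deciding Which Epistemic Constraints Define a Context of Belief Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integrity constraints that mention implicit beliefs in Lorini's belief base semantics, for agents without introspection or belief correctness. Implicit belief is evaluated in a context. Hence the context of all and only the states satisfying such a constraint is a solution of a circular, in general non-monotone, equation. We show that this equation is solvable in the universal epistemic model if and only if it is solvable in every finite Kripke model whose strongly connected components are single worlds or simple cycles. In that case, one formula of the modal $\mu$-calculus defines a solution in every Kripke model. For the language of explicit and implicit individual belief, we prove that (i) existence of a solution is EXPTIME-complete, and (ii) satisfiability of a formula in some solution is NEXPTIME-complete.

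## 1 Introduction

Since Harsanyi [7], interactive uncertainty has been described by hierarchies of beliefs. Mertens & Zamir [15] collected all probabilistic hierarchies in one space, and Fagin et al. [5] gave a qualitative counterpart. Lorini [12] showed how to obtain a qualitative universal model without induction. A state consists of a valuation and one belief base per agent, and an agent considers possible the states that satisfy her base.

To describe a particular situation, one restricts the universal model to a *context*, which represents the agents' common ground. Lorini's $\alpha$-context consists of the states satisfying an integrity constraint $\alpha$. It underlies his compact form of model checking, and de Lima et al. [11] use contexts given by vocabularies in a similar way. Both kinds of restriction concern only facts and explicit beliefs.

Many assumptions about agents concern instead what they can infer: that their beliefs are consistent, that they are right about $p$, that their actions are best responses. Reiter [18] argued that integrity constraints are epistemic statements in the first place. But what an agent can infer depends on the context. The context defined by such a constraint $\varphi$ must therefore satisfy
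$$Cxt=\{B : (B,Cxt)\models\varphi\}.$$
The same circularity appears in stable expansions [16], in only knowing [10] and in knowledge-based programs [4]. The equation may have no solution. Moreover, its unknown is an arbitrary subset of a model of the size of the continuum.

Our aim is to determine which constraints define a context. We show that every failure is witnessed by a finite stack of simple cycles, and that every success is witnessed by a formula of the modal $\mu$-calculus. Thus, although the equation need not be monotone, least and greatest fixed points of monotone operators suffice to solve it whenever it can be solved. We also determine the complexity of the resulting decision problems.

The closest earlier results come from logic programming and from the theory of truth. Papadimitriou & Yannakakis [17] proved that it is undecidable whether a Datalog program with negation has a fixed point on every database. They also characterized a stronger, structural property by the absence of cycles with an odd number of negations. Gupta & Belnap [6] asked which truth functions allow every self-referential system to be solved. Martínez Fernández [14] solved the propositional three-valued case with constants by a test on unary functions. Our criterion is also a test on unary functions, but it applies to algebras of unbounded size and to infinitely branching models.

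Three ideas in the proof have algebraic ancestors. Lemma 3 adapts the use of minimal sets and compatible orders in tame congruence theory [8]. Firm solutions are akin to absorbing elements [1]. The passage of fixed points along comparable maps is the dismantling argument of order theory [19]. We prove everything we need from these sources.

Section 2 recalls the semantics. Section 3 defines $\varphi$-contexts and states the main theorem. Section 4 derives a finite necessary condition for their existence, and Section 5 shows that it is sufficient. Section 6 deals with complexity, and Section 7 concludes. Full proofs are in the appendix.

## 2 Belief base semantics

### 2.1 States and contexts

We follow [12, 13]. Fix a countably infinite set $Atm$ of atoms and a set of agents $Agt=\{1,\dots,n\}$, with $n\ge 1$. The language $\mathcal L_0$ of explicit belief and the language $\mathcal L$ of explicit and implicit belief are given by
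$$\alpha ::= p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\triangle_i\alpha,\qquad\qquad \varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Diamond_i\varphi .$$
The formula $\triangle_i\alpha$ says that $\alpha$ is in agent $i$'s base. Implicit belief is $\Box_i\varphi=\neg\Diamond_i\neg\varphi$.

**Definition 1 (State).** A state is a tuple $B=(B_1,\dots,B_n,V)$ with $B_i\subseteq\mathcal L_0$ and $V\subseteq Atm$. We put $B\models p$ iff $p\in V$, and $B\models\triangle_i\alpha$ iff $\alpha\in B_i$, with the usual Boolean clauses. We write $B\,\mathcal R_i\,B'$ if $B'$ satisfies every member of $B_i$. The set $\mathbf B_\top$ of all states is the *universal context*.

**Definition 2 (Satisfaction in a context).** For $B\in\mathbf B_\top$ and $Cxt\subseteq \mathbf B_\top$, formulas of $\mathcal L_0$ and Boolean connectives are interpreted as above, and
$$(B,Cxt)\models\Diamond_i\varphi\iff (B',Cxt)\models\varphi\text{ for some }B'\in Cxt\text{ with }B\,\mathcal R_i\,B'.$$

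As in [12], the state $B$ need not belong to $Cxt$.

### 2.2 Kripke models

From now on, fix $\varphi\in\mathcal L$. Let $At$ be the set of atoms and formulas $\triangle_i\alpha$ occurring in $\varphi$, nested occurrences included. A *valuation* is a set $v\subseteq At$. If $\triangle_i\alpha\in At$, then $\alpha$ is a Boolean combination of members of $At$, so $v\models\alpha$ makes sense.

**Definition 3 (Model).** A model $M$ consists of a set $W$ of worlds, relations $\Rightarrow_1,\dots,\Rightarrow_n$ on $W$, and a valuation $v_w$ for each world, such that
$$\triangle_i\alpha\in v_w\text{ and }w\Rightarrow_i u\quad\text{imply}\quad v_u\models\alpha .$$
For $C\subseteq W$, the relation $(M,C,w)\models\psi$ is defined by reading members of $At$ from $v_w$ and letting $\Diamond_i$ range over the $i$-successors of $w$ that belong to $C$.

If $\varphi$ mentions no explicit belief, these are all multi-relational Kripke models. The universal context is a model, with relations $\mathcal R_i$.

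A *bounded morphism* is a map $h$ between models that preserves valuations and maps the $i$-successors of each $w$ onto the $i$-successors of $h(w)$.

**Lemma 1.** Extend $\mathbf B_\top$ to a model $M$ by adding finitely many worlds, each with finitely many successors, without changing the successors of old states. There is a bounded morphism $M\to\mathbf B_\top$ that fixes the old states and is injective on the new worlds.

In particular, every finite model is isomorphic to a generated submodel of $\mathbf B_\top$.

## 3 Contexts defined by epistemic constraints

**Definition 4 ($\varphi$-context).** A set $C$ of worlds of a model $M$ is *stable* if
$$C=\{w:(M,C,w)\models\varphi\}.$$
A *$\varphi$-context* is a stable subset of the universal context.

For $\alpha\in\mathcal L_0$, the only $\alpha$-context is that of [12]. A $\varphi$-context may be empty; non-emptiness is treated in Section 6.

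The inverse image of a stable set under a bounded morphism is stable, by induction on subformulas. By Lemma 1, a finite model without a stable set therefore rules out $\varphi$-contexts. The following examples show how varied the behaviour is.

*Observation.* Let $\mathit{obs}_1(p)=(p\to\Box_1p)\wedge(\neg p\to\Box_1\neg p)$. Its equation becomes monotone if we complement the unknown on the $\neg p$-states, so it defines a context. The same holds for $\mathit{obs}_2(q)$. Their conjunction defines none. Indeed, on the cycle of three worlds
$$\emptyset\Rightarrow_1\{p\}\Rightarrow_2\{p,q\}\Rightarrow_1\emptyset ,$$
each world would belong to a stable set exactly when the next one does not.

*Introspection.* The constraint $\Box_1p\to\Box_1\Box_1p$ defines no context. Take a $p$-world and a $\neg p$-world, each of which is the only successor of the other. The first satisfies the constraint for every $C$. The second then satisfies it exactly when it is outside $C$.

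*A harmless negation.* The constraint $\Box_1\bot$ has no stable set on a reflexive world. However, $\Box_1\bot\vee\Diamond_1\Diamond_1\top$ has a stable set in every model. Take all worlds that start an infinite $\Rightarrow_1$-path, and decide the others by well-founded recursion.

**Definition 5 (Flat model).** A finite model is *flat* if each world has at most one outgoing edge, counted with its agent, that stays in its strongly connected component.

The following is our main result. Formulas of the modal $\mu$-calculus use the members of $At$ as propositional letters.

**Theorem 6.** For every $\varphi\in\mathcal L$, the following are equivalent:

1. a $\varphi$-context exists;
2. every finite flat model has a stable set;
3. every model has a stable set;
4. some formula of the modal $\mu$-calculus defines a stable set in every model.

Compactness does not give the step from finite to infinite models, since a world may have infinitely many successors. For instance, $\Box_1\bot$ has a stable set in every finite submodel of $(\mathbb N,<)$, but none in $(\mathbb N,<)$ itself. This is Yablo's paradox [20]. By Theorem 6, a constraint that leads to any infinite paradox also leads to a finite one.

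## 4 The algebra of a constraint

We replace the unknown set by a labelling that records what a world contributes to its predecessors. Let $\Sigma$ be the set of subformulas of $\varphi$, where members of $At$ count as atomic and have depth $0$. Let $d$ be the modal depth of $\varphi$. Let $\Delta_i$ be the set of formulas $\triangle_i\alpha$ in $At$, and let $\Delta=\bigcup_i\Delta_i$.

**Definition 7 (Algebra of $\varphi$).** Let $D=2^\Sigma\times2^\Delta$, with componentwise union $\sqcup$, inclusion order $\sqsubseteq$ and least element $0$. The two components of an element are its *content* and its *tag*. An element is *blank* if its content is empty. For a valuation $v$ and $\bar a\in D^n$:

- $\mathit{tag}(v)=\{\triangle_i\alpha\in\Delta: v\not\models\alpha\}$;
- $\bar a$ is *admissible* for $v$ if, for every $i$, the tag of $a_i$ is disjoint from $v\cap\Delta_i$;
- $\mathit{tp}_v(\bar a)$ is the set of members of $\Sigma$ that are true when $At$ is evaluated by $v$, and $\Diamond_i\psi$ is true iff $\psi$ is in the content of $a_i$.

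The operation $f_v:D^n\to D$ is
$$f_v(\bar a)=\begin{cases}(\mathit{tp}_v(\bar a),\mathit{tag}(v))&\text{if $\bar a$ is admissible for $v$ and }\varphi\in \mathit{tp}_v(\bar a),\\(\emptyset,\mathit{tag}(v))&\text{otherwise.}\end{cases}$$

For a labelling $x:W\to D$ of a model, put
$$x[w,i]=\bigsqcup\{x(u):w\Rightarrow_iu\},\qquad x[w]=(x[w,1],\dots,x[w,n]),\qquad F(x)(w)=f_{v_w}(x[w]).$$
Every such join is a finite join, because $D$ is finite. We call $x$ a *solution* if $F(x)=x$.

**Lemma 2.** The stable sets of a model are exactly the sets $C=\{w:x(w)\text{ is not blank}\}$ for solutions $x$. For $w\in C$, the content of $x(w)$ is $\{\psi\in\Sigma:(M,C,w)\models\psi\}$.

Write $a\equiv_j b$ if the contents of $a$ and $b$ agree on formulas of depth less than $j$. The relation $\equiv_0$ is total, $\equiv_{d+1}$ is equality of contents, and each $\equiv_j$ is preserved by joins. Definition 7 immediately gives:

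> $(\dagger)$ If $a_i\equiv_jb_i$ for all $i$, and neither $f_v(\bar a)$ nor $f_v(\bar b)$ is blank, then $f_v(\bar a)\equiv_{j+1}f_v(\bar b)$.

Thus a difference between two inputs is forgotten after $d+1$ non-blank steps.

A *subalgebra* is a subset of $D$ that contains all blanks and is closed under $\sqcup$ and all $f_v$. By an *algebra* we mean a subalgebra or a quotient of one. Labellings and solutions with values in any algebra are defined as above.

**Definition 8 (Translation, safety, liar).** The *basic translations* of an algebra $A$ are the maps
$$y\mapsto y\sqcup c\qquad\text{and}\qquad y\mapsto f_v(c_1,\dots,c_{i-1},y,c_{i+1},\dots,c_n),$$
with constants in $A$. A *translation* is a finite, possibly empty, composition of these. The algebra is *safe* if every translation has a fixed point. A *liar* is a translation whose range consists of two elements that it interchanges.

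A quasi-order preserved by translations is preserved by all operations, since arguments can be changed one at a time. In particular, an equivalence relation preserved by translations is a congruence. Quotients of safe algebras are safe, and safe algebras have no liars.

A translation describes a cycle of worlds whose other successors have already been labelled. This yields a necessary condition.

**Proposition 9.**

- For every solution on $\mathbf B_\top$, some safe subalgebra contains all its values.
- If every finite flat model has a stable set, then $D$ has a safe subalgebra.

## 5 Building a context

Safety concerns one cycle at a time. To solve an arbitrary model, we pass through increasingly fine quotients of a subalgebra. We lift only solutions with the following additional property.

For a labelling $x$ with values in an algebra $A$, define the translation
$$g^x_{w,i}(y)=f_{v_w}\big(x[w,1],\dots,x[w,i]\sqcup y,\dots,x[w,n]\big).$$
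It gives the label that $w$ would receive if it had one more $i$-successor, labelled $y$.

**Definition 10 (Firm solution).** A *thread* of $x$ is an infinite path $w_0\Rightarrow_{i_0}w_1\Rightarrow_{i_1}\cdots$ together with values $y_k\in A$ such that
$$y_k=g^x_{w_k,i_k}(y_{k+1})\quad\text{for all }k.$$
A solution $x$ is *firm* if every thread satisfies $y_0=x(w_0)$.

Since tails of threads are threads, a firm solution satisfies $y_k=x(w_k)$ for all $k$.

A congruence is *minimal* if it is minimal among the congruences other than equality. Without liars, minimal congruences are of only two kinds.

**Lemma 3.** Let $\theta$ be a minimal congruence of an algebra $A$ that has no liar. At least one of the following holds.

- **(a)** Every translation whose range lies in one $\theta$-class is constant on each $\theta$-class.
- **(b)** There is a partial order $\preceq$ on $A$, preserved by all operations, whose connected components are the $\theta$-classes.

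The order $\preceq$ need not be related to $\sqsubseteq$.

For use in Section 6, we allow a model to have *pinned* worlds. Such a world has no successors, and $F(x)(w)$ is a prescribed element of the subalgebra under consideration, or its image in a quotient.

**Lemma 4.** Let $E$ be a subalgebra and let $A$ be a quotient of $E$. Let $\theta$ be a congruence of $A$ satisfying (a) or (b), and suppose that the map $E\to A/\theta$ identifies only elements with equal tags. In every model, possibly with pinned worlds, each firm solution in $A/\theta$ is the image of a firm solution in $A$.

A *series* of $E$ is an unrefinable chain of congruences leading from equality to the congruence "having the same tag". Applying Lemmas 3 and 4 along a series gives the following.

**Proposition 11.** Suppose that a subalgebra $E$ has a series such that no quotient of $E$ by a member of the series has a liar. Then:

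- every model, possibly with worlds pinned to elements of $E$, has a solution with values in $E$;
- some $\mu$-calculus formula defines a stable set in every model without pinned worlds.

Theorem 6 follows. Each of its conditions 1 and 2 gives a safe subalgebra, by Lemma 2 and Proposition 9. A safe subalgebra gives condition 4, by Proposition 11. Condition 4 implies condition 3, which implies conditions 1 and 2.

## 6 Complexity

We consider two problems.

> **Context existence**
> *Given:* $\varphi\in\mathcal L$.
> *Question:* Is there a $\varphi$-context?

> **Context satisfiability**
> *Given:* $\varphi,\psi\in\mathcal L$.
> *Question:* Are there a $\varphi$-context $Cxt$ and a state $B\in Cxt$ with $(B,Cxt)\models\psi$?

The first asks whether $D$ has a safe subalgebra. There may be doubly exponentially many subalgebras, but the next lemma removes the need to search through them.

**Lemma 5.** Let $t$ be a composition of basic translations of $D$ with constants in a subalgebra $E$. If $t$ has no fixed point in $E$, then it has at most one in $D$.

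**Theorem 12.** Context existence is EXPTIME-complete. The lower bound holds for one agent.

**Theorem 13.** Context satisfiability is NEXPTIME-complete. The lower bound holds for one agent and $\psi=\top$, that is, for the existence of a non-empty $\varphi$-context.

Consequently, deciding whether $\psi$ holds throughout every $\varphi$-context is coNEXPTIME-complete.

## 7 Conclusion

We have extended the $\alpha$-contexts of [12] to constraints on implicit belief and characterized the constraints for which this extension succeeds. Existence of a context is determined by the unary translations of a finite algebra. When a context exists, one can be defined in the $\mu$-calculus, and reasoning over all the contexts of a constraint is decidable.

Several questions remain open. Our lower bounds use explicit beliefs, so the exact complexity for constraints without $\triangle_i$ is not settled. Our necessity argument adds arbitrary cycles to a model, so it does not cover universal models with belief correctness or introspection built in. Finally, constraints with common belief or only believing would need a different algebra, because their truth is not determined by the worlds within a bounded distance.

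## A Proofs

### A.1 Proof of Lemma 1

Choose for each new world $w$ a set $V_w\subseteq Atm$ that agrees with $v_w$ on the atoms in $At$. Using atoms outside $At$, make these sets pairwise distinct.

Define $w\Vdash\alpha$ by recursion on $\alpha\in\mathcal L_0$. At old states it is ordinary satisfaction. At a new world:

- atoms are read from $V_w$, and connectives are classical;
- a formula $\triangle_i\alpha$ in $At$ holds iff it belongs to $v_w$;
- any other $\triangle_i\alpha$ holds iff $u\Vdash\alpha$ for all $i$-successors $u$.

Let $h$ fix the old states. For new $w$, let $h(w)$ have valuation $V_w$ and bases $\{\alpha:w\Vdash\triangle_i\alpha\}$. Then $h(w)\models\alpha$ iff $w\Vdash\alpha$, so $h$ preserves valuations. It is injective on new worlds. If $w\Rightarrow_iu$, then $h(w)\,\mathcal R_i\,h(u)$; for the explicit beliefs in $At$, this uses Definition 3.

Conversely, let $w$ be new and let $B$ differ from $h(u)$ for every $i$-successor $u$ of $w$. Distinct states disagree on an atom or on some $\triangle_j\alpha$. So we can choose $\alpha_u$ true at $h(u)$ and false at $B$. Let $\delta$ be the disjunction of these finitely many formulas, or $\bot$ if there are none. Add double negations until $\triangle_i\delta\notin At$. Then $\delta$ is in agent $i$'s base at $h(w)$ and is false at $B$. Hence $B$ is not an $i$-successor of $h(w)$. ∎

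### A.2 Proof of Lemma 2

Let $x$ be a solution and let $C$ be its set of non-blank worlds. Each $x(u)$ has tag $\mathit{tag}(v_u)$, so $x[w]$ is admissible for $v_w$ by Definition 3. By induction on $\psi\in\Sigma$, for all $w$,
$$\psi\in \mathit{tp}_{v_w}(x[w])\iff(M,C,w)\models\psi .$$
In the modal step, $\psi$ is in the content of $x[w,i]$ iff some $i$-successor $u\in C$ has $\psi\in \mathit{tp}_{v_u}(x[u])$. Taking $\psi=\varphi$ shows that $C$ is stable.

Conversely, let $C$ be stable. Give each $w$ the tag $\mathit{tag}(v_w)$. Give it the content stated in the lemma if $w\in C$, and empty content otherwise. The displayed equivalence holds again, so this labelling is a solution. Its non-blank worlds are those of $C$, whose contents contain $\varphi$. ∎

### A.3 Proof of Proposition 9

A *simple extension* of a model $M$ is a model obtained by adding either one world with finitely many successors, all in $M$, or a simple cycle of new worlds, each with finitely many further successors, all in $M$. Call $M$ *saturated* if every simple extension has a bounded morphism onto $M$ that fixes $M$.

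The universal context is saturated, by Lemma 1.

For the second item, start with the empty model. At each of $\omega$ stages, add one copy of each simple extension of the current model. The union $M_\infty$ is saturated, because a simple extension refers to only finitely many old worlds. Every finite subset of $M_\infty$ generates a finite flat submodel, and the stability condition at a world involves only finitely many worlds. So if all finite flat models have stable sets, $M_\infty$ has one by propositional compactness.

It thus suffices to consider a solution $x$ on a saturated model $M$. Let $E$ be the set of finite joins of blanks and values of $x$. We show that $E$ is a safe subalgebra.

By composing with the bounded morphism, $x$ extends to an $E$-valued solution on every simple extension. For each $a\in E$, choose a finite set $S(a)$ of worlds such that $a$ is the join of a blank and the values of $x$ on $S(a)$.

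*Closure.* Let $\bar a\in E^n$. If $\bar a$ is inadmissible for $v$, then $f_v(\bar a)$ is blank. Otherwise, add a world with valuation $v$ and successor sets $S(a_i)$. Admissibility ensures that the result is a model. The new world has value $f_v(\bar a)$, which is therefore in $E$.

*Safety.* A translation without any $f_v$ has the form $y\mapsto y\sqcup c$, and fixes $c$. Every other translation has the form $y\mapsto c\sqcup g_0g_1\cdots g_{m-1}(y)$, where
$$g_k(y)=f_{v_k}(a_{k,1},\dots,a_{k,i_k}\sqcup y,\dots,a_{k,n}).$$
If $z$ is fixed by $y\mapsto g_0\cdots g_{m-1}(c\sqcup y)$, then $c\sqcup z$ is fixed by the original translation. So we may absorb $c$ into $g_{m-1}$ and consider only $t=g_0\cdots g_{m-1}$.

Take indices modulo $m$. Call $g_k$ *blocked* if its argument tuple is inadmissible when $y$ has tag $\mathit{tag}(v_{k+1})$. If some $g_k$ is blocked, then $t\circ t$ is constant, and its value is a fixed point of $t$ in $E$.

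Otherwise, add worlds $w_k$ with valuations $v_k$, edges $w_k\Rightarrow_{i_k}w_{k+1}$, and further $j$-successors $S(a_{k,j})$. This is a simple extension. The extended solution satisfies $x(w_k)=g_k(x(w_{k+1}))$, so $x(w_0)\in E$ is fixed by $t$. ∎

### A.4 Proof of Lemma 3

Suppose (a) fails. Let $t$ be a translation whose range lies in one class and which is non-constant on some class. For $c\in A$, put $t_c(y)=t(y)\sqcup c$. The range of $t_c$ also lies in one class. Choose a $\sqsubseteq$-maximal $c$ for which $t_c$ is non-constant on some class. This is possible because $c=0$ qualifies.

*Step 1: two values.* Let $a\mathrel\theta b$ and $t_c(a)\ne t_c(b)$. We may assume $t_c(b)\not\sqsubseteq t_c(a)$. For $c'=t_c(a)\sqsupseteq c$, the map $t_{c'}$ still separates $a$ from $b$. By maximality, $t_c(a)=c$, and so $t_c(b)$ is strictly above $c$.

For every $c'$ strictly above $c$, maximality gives $t_{c'}(a)=t_{c'}(b)$, that is, $t_c(b)\sqsubseteq c'$. Hence $t_c(b)$ is the least element strictly above $c$. Call it $c^*$; it does not depend on $a$ and $b$.

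Thus, on each class, $t_c$ is either constant or takes exactly the values $c$ and $c^*$. Its range lies in the class $K$ containing $c$ and $c^*$.

*Step 2: a retraction.* The relation
$$\{(y,z)\in\theta: t_cq(y)=t_cq(z)\text{ for all translations }q\}$$
is a congruence strictly contained in $\theta$. It is therefore equality. Choose $q$ such that $h=t_cq$ separates $c$ from $c^*$.

The translation $q$ maps $K$ into one class, on which $t_c$ is non-constant. So $h$ maps $A$ into $K$, maps $K$ into $\{c,c^*\}$, and permutes $\{c,c^*\}$. It follows that $e=h\circ h$ has range $\{c,c^*\}$ and fixes both elements.

*Step 3: the order.* Put $y\preceq z$ iff $y\mathrel\theta z$ and, for all translations $r$,
$$er(y)=c^*\ \text{ implies }\ er(z)=c^* .$$
This is a quasi-order preserved by translations. Its symmetric part is a congruence contained in $\theta$ that omits $(c,c^*)$. Hence $\preceq$ is a partial order.

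If $c\not\preceq c^*$, some translation $er$ interchanges $c$ and $c^*$, and is a liar. Therefore $c\preceq c^*$. The equivalence relation generated by $\preceq$ is thus a congruence contained in $\theta$ and different from equality. It equals $\theta$, which proves (b). ∎

### A.5 Proof of Lemma 4

Let $\bar x$ be a firm solution in $A/\theta$. Let $K_w\subseteq A$ be the class $\bar x(w)$, and put $X=\prod_wK_w$. Each $K_w$ is closed under non-empty joins, and $F$ maps $X$ into $X$.

A thread of any $x\in X$ projects to a thread of $\bar x$. By firmness, its values satisfy $y_k\in K_{w_k}$.

**Case (a).** We first prove the following claim.

*Let $w_0\Rightarrow_{i_0}w_1\Rightarrow_{i_1}\cdots$ be an infinite path. Let*
$$g_k(y)=f_{v_{w_k}}(a_{k,1},\dots,a_{k,i_k}\sqcup y,\dots,a_{k,n}),$$
*where $a_{k,j}$ belongs to the class $\bar x[w_k,j]$. Then $\pi_k=g_0\cdots g_{k-1}$ is constant on each class for all large $k$.*

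Modulo $\theta$, the map $g_k$ is $g^{\bar x}_{w_k,i_k}$. The ranges of the $\pi_k$ modulo $\theta$ form a decreasing sequence of finite non-empty sets. By König's lemma, an element of all of them starts a thread of $\bar x$, and hence is $\bar x(w_0)$. So the range of $\pi_k$ eventually lies in $K_{w_0}$. Property (a) gives the claim.

*Existence and uniqueness.* Start with $Y_w=K_w$. Repeatedly replace all $Y_w$, simultaneously, by $\{F(x)(w):x\in\prod_uY_u\}$, taking intersections at limit stages. The sets decrease, and they remain non-empty because they are finite. We reach a family with
$$Y_w=\{F(x)(w):x\in\textstyle\prod_uY_u\}\quad\text{for all }w.$$
Every solution in $X$ survives every stage. It suffices to show that each $Y_w$ is a singleton.

Suppose that $Y_{w_0}$ is not. We construct a path and maps as in the claim such that $\pi_k$ is non-constant on $Y_{w_k}$ for every $k$. This contradicts the claim. The map $\pi_0$ is the identity.

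Let $\pi_k$ be non-constant on $Y_w$, where $w=w_k$. Then $w$ is not pinned. Put $f=f_{v_w}$, and choose $x,x'\in\prod_uY_u$ with $\pi_kf(x[w])\ne\pi_kf(x'[w])$. One of these two values differs from $\pi_kf(x[w]\sqcup x'[w])$, say the first.

Pass from $x[w]$ to $x[w]\sqcup x'[w]$ in finitely many steps, each joining one value $x'(u)$, with $w\Rightarrow_iu$, into coordinate $i$. Each coordinate stays in its class. Some step, starting from a tuple $\bar a$, changes the value of $\pi_kf$. For this step, put $w_{k+1}=u$, $i_k=i$ and
$$g_k(y)=f(a_1,\dots,a_i\sqcup y,\dots,a_n).$$
Since $x(u)\sqsubseteq a_i$, we have $g_k(x(u))=f(\bar a)$. Hence $\pi_{k+1}$ separates $x(u)$ from $x'(u)$, as required.

So $X$ contains exactly one solution $x$.

*Firmness.* Given a thread of $x$, the values $x(w_k)$ form a thread along the same path. Apply the claim to $g_k=g^x_{w_k,i_k}$. For large $k$,
$$y_0=\pi_k(y_k)=\pi_k(x(w_k))=x(w_0).$$

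**Case (b).** Order labellings pointwise by $\preceq$. The map $F$ is monotone: a join of any family of pairs related by $\preceq$ involves only finitely many distinct pairs.

Call an element of $A$ blank if it is the image of a blank. By the hypothesis on tags, a blank in a class $K$ is a neutral element for $\sqcup$ on $K$. Let
$$U=\{w:K_w\text{ contains a blank}\},\qquad Z=\prod_{w\in U}K_w .$$

*Step 1: the values on $U$ determine the rest.* Define $G:X\to X$ by $G(x)(w)=x(w)$ for $w\in U$, and $G(x)(w)=F(x)(w)$ otherwise.

Let $x,x'\in X$ agree on $U$. Lift them to $E$-valued labellings that agree on $U$, and perform the same iteration in $E$. The iterates project into $X$, so their values outside $U$ are never blank. By $(\dagger)$, after $j$ steps the two iterates are related by $\equiv_j$ at every world. Their tags agree as well. Hence $G^{d+1}(x)=G^{d+1}(x')$.

For $z\in Z$, we may therefore define $\hat z=G^{d+1}(x)$, where $x\in X$ is any extension of $z$. Since $G(x)$ also extends $z$, we have
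$$\hat z(w)=z(w)\ \text{ for }w\in U,\qquad \hat z(w)=F(\hat z)(w)\ \text{ for }w\notin U.\tag{1}$$
The map $z\mapsto\hat z$ is monotone, as we see by using extensions that agree outside $U$.

The same argument applies to threads:

> $(\ddagger)$ Two threads of some $x\in X$ along the same path outside $U$ have the same first value.

Indeed, lift $x$ and the two values at position $d+1$ to $E$, and compute back to position $0$. No result is blank, so $(\dagger)$ applies $d+1$ times.

*Step 2: a monotone operator.* For $z\in Z$ and $w\in U$, let $T_z(w)\subseteq K_w$ be the set of first values of the threads of $\hat z$ that start at $w$. Define $\Psi:Z\to Z$ by
$$\Psi(z)(w)=F(\hat z)(w)\sqcup\bigsqcup T_z(w).$$

To see that $\Psi$ is monotone, let $z\preceq z'$, and take a thread $(y_k)$ of $\hat z$. For any $m$, put $y'_m=y_m$ and compute $y'_{m-1},\dots,y'_0$ along the same path using $\hat{z'}$. Then $y_k\preceq y'_k$ for $k\le m$. König's lemma gives an infinite thread of $\hat{z'}$ above $(y_k)$. Symmetrically, every thread of $\hat{z'}$ is above a thread of $\hat z$.

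Thus the pairs $(y,y')\in T_z(w)\times T_{z'}(w)$ with $y\preceq y'$ cover both sets. Joining these pairs and the pair $F(\hat z)(w)\preceq F(\hat{z'})(w)$ gives $\Psi(z)(w)\preceq\Psi(z')(w)$.

*Step 3: $\Psi$ has a fixed point.* Each class $K$ containing a blank is connected. Choose a zigzag in $K$,
$$c_0(K)\preceq c_1(K)\succeq c_2(K)\preceq\cdots\ c_m(K),$$
from its blank to $\bigsqcup K$. By repeating elements, we use the same length and pattern for all these classes. Put
$$\Psi_j(z)(w)=\Psi(z)(w)\sqcup c_j(K_w).$$
These maps are monotone, $\Psi_0=\Psi$, and $\Psi_m$ is constant. Consecutive maps are pointwise comparable, in the same direction at all worlds.

Let $z$ be a fixed point of $\Psi_{j+1}$. Then $z\preceq\Psi_j(z)$ or $z\succeq\Psi_j(z)$, according to the parity of $j$. Iterate $\Psi_j$ transfinitely from $z$. The sequence is monotone, and at a limit stage we take the eventual value of each coordinate, which exists because $A$ is finite. The iteration ends at the least fixed point of $\Psi_j$ above $z$, or at the greatest one below $z$.

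Starting from the fixed point of $\Psi_m$, we thus obtain a fixed point $z$ of $\Psi$.

*Step 4: $x=\hat z$ is a firm solution.* Consider any thread of $x$. Observe that
$$y_{k+1}\sqsubseteq x(w_{k+1})\quad\text{implies}\quad y_k=F(x)(w_k),\tag{2}$$
because joining $y_{k+1}$ to $x[w_k,i_k]$ then changes nothing. We show that $y_k\sqsubseteq x(w_k)$ for every $k$.

- If $w_k\in U$, then $y_k\in T_z(w_k)$, so $y_k\sqsubseteq\Psi(z)(w_k)=x(w_k)$.
- If $w_k\notin U$ and the path later visits $U$, go back from its next visit. By (1) and (2), $y_k=x(w_k)$.
- If the path avoids $U$ from position $k$ on, then by (1) the values of $x$ form a thread along this tail. By $(\ddagger)$, $y_k=x(w_k)$.

By (2), every thread therefore has $y_0=F(x)(w_0)$. For $w\in U$ this gives
$$x(w)=\Psi(z)(w)=F(x)(w).$$
Together with (1), it shows that $x$ is a solution. Since every thread has $y_0=F(x)(w_0)=x(w_0)$, it is firm. ∎

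### A.6 Proof of Proposition 11

In the quotient of $E$ by "having the same tag", every $f_v$ is constant. Each model has exactly one solution in this quotient, and it is firm. Consecutive quotients in the series have the form $A/\theta$ and $A$, with $\theta$ minimal. Lemmas 3 and 4 therefore lift this solution to $E$. This proves the first item.

For the second item, we use the theorem of Janin & Walukiewicz [9]: a property of pointed Kripke structures that is definable in monadic second-order logic (MSO) and invariant under bisimulation is definable in the modal $\mu$-calculus.

The construction in A.5 never uses the condition of Definition 3, so it applies to all Kripke structures over $At$. Fix the cases, orders and zigzags once for the whole series. We show by induction along the series that the constructed solution is uniformly MSO-definable and commutes with composition with bounded morphisms. This is clear for the first quotient. A labelling with values in a finite set is represented by a tuple of set variables.

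In case (a), the lifted solution is the unique solution above $\bar x$. This is an MSO description. Composition with a bounded morphism preserves solutions, so uniqueness also gives the commutation property.

In case (b), the maps $F$ and $z\mapsto\hat z$ are first-order definable from $\bar x$. A pair $(w,y)$ starts a thread of $x$ iff it belongs to a set $T\subseteq W\times A$ in which every pair $(u,a)$ has a successor pair $(u',a')\in T$ with $u\Rightarrow_iu'$ and $a=g^x_{u,i}(a')$ for some $i$. So each $\Psi_j$ is MSO-definable. So are its least fixed point above, and its greatest fixed point below, a definable labelling.

If $h$ is a bounded morphism, then $F(x\circ h)=F(x)\circ h$. Paths can be projected and lifted along $h$. Hence the threads of $x\circ h$ from $w$ have the same first values as the threads of $x$ from $h(w)$. Thus $z\mapsto\hat z$, the maps $\Psi_j$, and every stage of their iterations commute with composition with $h$.

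Finally, a bisimulation is itself a Kripke structure whose two projections are bounded morphisms. So the property "the constructed solution is not blank at $w$" is bisimulation-invariant and MSO-definable. It is defined by a $\mu$-calculus formula, and in every model it gives a stable set by Lemma 2. ∎

### A.7 Proof of Lemma 5

The composition $t$ contains some $f_v$, since otherwise it has a fixed point in $E$. Hence the tag of $t(y)$ does not depend on $y$.

Let $y$ be a fixed point in $D$. If some $f_v$ returned a blank during the evaluation of $t(y)$, all later values would be in $E$, including $y$. So this does not happen.

If $y$ and $y'$ are both fixed points, we may therefore apply $(\dagger)$ throughout the evaluations of $t^{d+1}(y)$ and $t^{d+1}(y')$. This gives $y\equiv_{d+1}y'$, and so $y=y'$. ∎

### A.8 Proof of Theorem 12

**Upper bound.** The size of $D$ and the number of basic translations are at most exponential in $|\varphi|$. Generated subalgebras and generated congruences can be computed in exponential time by closure. So can a series: each next congruence is minimal among those obtained by adding one new pair with equal tags.

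Liars can also be found in exponential time. An algebra $A$ has a liar with range $\{c,c'\}$ iff:

1. some translation interchanges $c$ and $c'$; and
2. for every $y\in A$, some translation fixes $c$ and $c'$ and maps $y$ into $\{c,c'\}$.

For necessity, use the liar and its square. For sufficiency, compose at most $|A|$ translations of the second kind to move all elements, one after another, into $\{c,c'\}$. Then apply a translation of the first kind. Both conditions are reachability questions, in $A^2$ and $A^3$. They yield a liar of length polynomial in $|A|$.

Start with the least subalgebra $E$, and repeat the following.

- Compute a series of $E$. If none of its quotients has a liar, accept.
- Otherwise, lift the constants of a liar to $E$. The resulting translation $t$ has no fixed point in $E$.
- If $t$ has no fixed point in $D$, reject. Otherwise it has exactly one, by Lemma 5. Replace $E$ by the subalgebra generated by $E$ and this point.

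There are at most $|D|$ rounds. If the algorithm accepts, a $\varphi$-context exists by Proposition 11.

Conversely, suppose that a $\varphi$-context exists, and let $E'$ be a safe subalgebra given by Proposition 9. Initially $E\subseteq E'$. Whenever this inclusion holds, $t$ has a fixed point in $E'$. So the algorithm does not reject, and by uniqueness the point it adds is in $E'$. It therefore accepts.

**Lower bound.** We use one agent and omit its index. Let $\ell$ and $e$ be fresh atoms, and put $e_0=\neg\ell\wedge\neg e$ and $e_1=\neg\ell\wedge e$. For an atom $p$, a propositional formula $s$ and $b\in\{0,1\}$, let
$$\mathit{set}_b(p,s)=\big(s\to\triangle(e_b\to p)\big)\wedge\big(\neg s\to\triangle(e_b\to\neg p)\big).$$
Where this formula holds, every $e_b$-successor gives $p$ the truth value that $s$ has at the current world.

Acceptance by alternating polynomial-space Turing machines is EXPTIME-hard [2]. Encode configurations by atoms $p_1,\dots,p_N$. We may assume that each configuration has two successors, and that rejecting configurations loop. Propositional formulas of polynomial size, $\mathit{init}$, $\mathit{acc}$, $\mathit{univ}$ and $s_{b,j}$, describe the initial, accepting and universal configurations, and bit $j$ of successor $b$. The winning configurations form the least set containing the accepting ones and closed under the usual existential and universal rules. Put
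$$\begin{aligned}
\mathit{win}&=\mathit{acc}\vee\Big(\bigwedge_{b,j}\mathit{set}_b(p_j,s_{b,j})\wedge(\Diamond e_0\vee\Diamond e_1)\wedge\big(\mathit{univ}\to(\Diamond e_0\wedge\Diamond e_1)\big)\Big),\\
\varphi&=(\neg\ell\wedge \mathit{win})\vee\big(\ell\wedge\Diamond(\neg\ell\wedge \mathit{init})\wedge\neg\Diamond\ell\big).
\end{aligned}$$

Suppose that the initial configuration is not winning. The operator
$$C\mapsto\{B:(B,C)\models\neg\ell\wedge \mathit{win}\}$$
is monotone. By induction on the stages, its least fixed point $C$ contains only states with winning configurations. The second disjunct of $\varphi$ is then false everywhere, so $C$ is a $\varphi$-context.

Suppose that the initial configuration is winning. Turn a finite accepting computation tree into a model with $\ell$ false everywhere. Mark each $b$-th child by $e_b$, and give each inner node exactly the explicit beliefs required by the formulas $\mathit{set}_b(p_j,s_{b,j})$. By induction from the leaves, all nodes belong to every stable set.

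Add an $\ell$-world without explicit beliefs whose successors are itself and the root. It belongs to a stable set iff it does not. By Lemma 1, there is no $\varphi$-context.

Since EXPTIME is closed under complement, hardness follows. ∎

### A.9 Proof of Theorem 13

**Upper bound.** Replace $\varphi$ by $\varphi\wedge(\psi\vee\neg\psi)$, so that $\psi\in\Sigma$. We claim that the answer is positive iff there are:

- a subalgebra $E$ with a series as in Proposition 11; and
- a model with at most $2^{|At|}|D|^n$ worlds, with an $E$-valued solution in which some content contains $\psi$.

These objects can be guessed and checked in exponential time, by A.8.

Suppose that the answer is positive, and let $x$ be the corresponding solution on $\mathbf B_\top$. Proposition 9 provides $E$. Keep one state for each realized pair $(v_B,x[B])$, and redirect every edge to the representative of its target. A state and its representative have the same valuation and the same value. So the result is a model of the required size, and $x$ restricts to a solution with the same set of values.

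Conversely, suppose that the objects exist. By Lemma 1, identify the finite model with a generated submodel of $\mathbf B_\top$. Remove the outgoing edges of its worlds, and pin these worlds to their given values. Proposition 11 gives a solution of the resulting model. It remains a solution when the edges are restored. By Lemma 2, it yields a $\varphi$-context containing a state that satisfies $\psi$.

**Lower bound.** We reduce from tiling a square of exponential side length, which is NEXPTIME-hard [3]. Let the atoms $\bar p$ encode a cell, with all bit strings used. Let $\bar z$ consist of $\bar p$ and further atoms encoding a tile. We call a value of $\bar z$ a *placement*.

A propositional formula $\mathit{bad}(\bar z,\bar z')$ of polynomial size says that two placements, possibly equal, violate an adjacency or initial condition, or use an invalid tile code. A tiling is a choice of one placement per cell with no bad pair. Let $\mathit{inc}_j$ describe bit $j$ of the next cell in cyclic binary order. Put $\varphi=\mathit{tile}\vee \mathit{clash}$, where
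$$\begin{aligned}
\mathit{tile}&=\neg\ell\wedge\Diamond e_0\wedge\Diamond e_1\wedge\bigwedge_j \mathit{set}_0(z_j,z_j)\wedge\bigwedge_j \mathit{set}_1(p_j,\mathit{inc}_j),\\
\mathit{clash}&=\ell\wedge \mathit{bad}(\bar z,\bar z')\wedge\Diamond e_0\wedge\Diamond e_1\wedge\neg\Diamond\ell\wedge\bigwedge_j\big(\mathit{set}_0(z_j,z_j)\wedge \mathit{set}_1(z_j,z'_j)\big).
\end{aligned}$$

Suppose that a tiling exists. Let $T$ be the set of $\neg\ell$-states whose placement belongs to it. The operator $C\mapsto\{B:(B,C)\models \mathit{tile}\}$ is monotone. It maps subsets of $T$ to subsets of $T$, because a state satisfying $\mathit{tile}$ has a successor in $C$ with the same placement. Let $C$ be its greatest fixed point within $T$. No state satisfies $\mathit{clash}$ relative to $C$, so $C$ is a $\varphi$-context.

To see that $C$ is non-empty, take worlds $(k,b)$ for all cells $k$ and $b\in\{0,1\}$. Let $(k,b)$ carry the tiling's placement for $k$, satisfy $e_b$, and have exactly the explicit beliefs required by $\mathit{tile}$. Let its successors be $(k,0)$ and $(k+1,1)$, cyclically. The image of this model under Lemma 1 is a non-empty post-fixed point within $T$, and so is contained in $C$.

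Conversely, let $C$ be a non-empty $\varphi$-context. Both disjuncts imply $\Diamond e_0$, so $C$ contains a $\neg\ell$-state. Call a placement *realized* if some $\neg\ell$-state of $C$ carries it. Following $e_1$-successors shows that every cell has a realized placement.

The atom $e$ occurs in $\varphi$ only under $\Diamond$ or $\triangle$. Changing its value at a state therefore preserves membership in $C$. So every realized placement is carried by both an $e_0$-state and an $e_1$-state of $C$.

Suppose that two realized placements form a bad pair. Add to $\mathbf B_\top$ an $\ell$-world $w$ that records them in $\bar z$ and $\bar z'$ and has exactly the explicit beliefs required by $\mathit{clash}$. Let its successors be itself, an $e_0$-state of $C$ carrying the first placement, and an $e_1$-state of $C$ carrying the second. By Lemma 1, $C$ extends to a stable set of this model. But $w$ belongs to that set iff it does not, a contradiction.

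Choosing one realized placement for each cell therefore gives a tiling. ∎
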